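# ON SUBDIFFERENTIAL CALCULUS FOR THE BICONJUGATES OF CONVEX FUNCTIONS DEFINED ON FRÉCHET SPACES

Claude

*Autonomous unpublished manuscript*

**RÉSUMÉ.** Pour les fonctions convexes propres semi-continues inférieurement, nous déterminons les espaces de Fréchet où la condition de qualification de Combari, Laghdir et Thibault passe aux biconjuguées, puis ceux où elle entraîne pour celles-ci la formule du sous-différentiel de la somme.

**ABSTRACT.** Consider the pairs of proper lower semicontinuous convex functions on a Fréchet space $X$ which satisfy the qualification condition of Combari, Laghdir and Thibault. It is proved that their biconjugates always satisfy the same condition on $X^{**}$ if and only if $X$ is normable or reflexive. The biconjugates always obey the subdifferential sum formula if and only if $X$ is normable or has codimension at most one in $X^{**}$. The pairs themselves always satisfy the variant of the condition written with bounded sets if and only if $X$ is normable or Montel.

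## 1. Introduction.

On a Banach space $X$, the formula $\partial(f+g)=\partial f+\partial g$ holds for proper lower semicontinuous convex functions when $0\in\operatorname{Core}(\operatorname{dom}g-\operatorname{dom}f)$ (Rockafellar [19], Robinson [18]). More generally, it holds when $\mathbb R_+(\operatorname{dom}g-\operatorname{dom}f)$ is a closed subspace $Z$ (Attouch and Brézis [3]). Azé [4] traced these results to an inclusion of the form

$$s\mathbb B_Z\subset [g\le\lambda]\cap r\mathbb B_X-[f\le\lambda]\cap r\mathbb B_X ,\tag{1}$$

where $\mathbb B$ denotes a closed unit ball. All the sets in (1) are bounded, so the inclusion survives weak-star closure in $X^{**}$. The biconjugates $f^{**}$ and $g^{**}$ are therefore qualified too, and the whole calculus is available on the bidual.

Combari, Laghdir and Thibault [10] carried Azé's condition over to locally convex spaces by replacing balls with neighbourhoods of zero; see [20, 21] for related later work. This keeps the sum formula but gives up boundedness. It is natural to ask whether the passage to the bidual is lost with it.

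We answer this question for proper lower semicontinuous convex functions on an arbitrary Fréchet space. If $X$ is not normable, the answer depends only on $\dim X^{**}/X$. The condition of [10] always passes to the biconjugates exactly when this dimension is $0$. The sum formula always passes exactly when it is $0$ or $1$. Thus, if $J$ is the James space [12], the formula passes on $J\times\mathbb R^{\mathbb N}$ but not on $J\times J\times\mathbb R^{\mathbb N}$.

Biconjugates have been studied in normed spaces by Zălinescu [22] and by Borwein, Montesinos and Vanderwerff [9]. In Fréchet spaces, the closest work known to us is linear. The Köthe–Grothendieck quotient map from a Montel space onto $\ell^1$ [15, §31.5] does not lift bounded sets, and its second adjoint is not onto. Lifting of bounded sets was investigated by Palamodov [17] and by Bonet and Dierolf [6], and second adjoints of homomorphisms by Zarnadze [23]. So particular spaces with bad behaviour have long been known. By using convex sets in place of subspaces, we obtain counterexamples in every space outside the classes named above.

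Section 2 fixes the notation, and Section 3 constructs convex sets with prescribed behaviour in the bidual. Section 4 contains the main theorem. Section 5 treats the bounded version of (1) and the Rockafellar–Robinson condition. For the latter the classification is the same among separable spaces, but $(\ell^\infty)^{\mathbb N}$ is an exception.

## 2. Notations and definitions.

Throughout, $X$ is a real Fréchet space, $X^*$ its strong dual and $X^{**}$ its strong bidual. We use the following standard facts [15, 16]. The space $X^{**}$ is a Fréchet space containing $X$ as a closed subspace, and its topology is that of uniform convergence on the equicontinuous subsets of $X^*$. We write $w^*$ for $\sigma(X^{**},X^*)$, and $\overline S$ always denotes the $w^*$-closure in $X^{**}$ of a set $S\subset X$. The sets $\overline B$, with $B\subset X$ bounded, are $w^*$-compact and cover $X^{**}$.

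Let $\Gamma(X)$ be the set of proper lower semicontinuous convex functions on $X$. We write $[f\le\lambda]$ for a sublevel set, $\delta_A$ for the indicator function of $A$, and $a^+=\max(a,0)$. The biconjugate of $f\in\Gamma(X)$ is

$$f^{**}(w)=\sup\{\langle w,u\rangle-f^*(u):u\in X^*\},\qquad w\in X^{**}.$$

It is $w^*$-lower semicontinuous and agrees with $f$ on $X$. Moreover $\operatorname{dom}f^{**}\subset\overline{\operatorname{dom}f}$ and $\delta_A^{**}=\delta_{\overline A}$. Conjugates and subgradients of $f^{**}$ are taken in the dual $X^{***}$ of $X^{**}$. On $X^*\subset X^{***}$ one has $(f^{**})^*=f^*$.

For $f,g\in\Gamma(X)$ put $Z=\operatorname{Vect}(\operatorname{dom}g-\operatorname{dom}f)$. The condition of [10], numbered $(C.Q_6)$ there, is

$(C.Q_1)$ for every neighbourhood $V$ of zero in $X$, there is $\lambda\in\mathbb R$ with $0\in\operatorname{int}_Z\big([g\le\lambda]-[f\le\lambda]\cap\lambda V\big)$.

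The Attouch–Brézis condition is

$(C.Q_2)$ $\mathbb R_+(\operatorname{dom}g-\operatorname{dom}f)$ is a closed vector subspace.

By [10, Corollary 4], $(C.Q_2)$ implies $(C.Q_1)$ for $f,g\in\Gamma(X)$. By [10, Corollary 3], $(C.Q_1)$ implies

$$(f+g)^*(u)=\min\{f^*(u_1)+g^*(u_2):u_1+u_2=u\}\quad\text{for all }u\in X^*.\tag{2}$$

As usual, (2) and the Fenchel inequality give

$$\partial(f+g)(x)=\partial f(x)+\partial g(x)\quad\text{for all }x\in X.\tag{3}$$

Each qualification condition in this paper forces $\operatorname{dom}f\cap\operatorname{dom}g\neq\emptyset$. Our statements are unaffected by adding constants to $f$ and $g$ or by translating both by a vector of $X$. We may therefore *normalize* the pair so that $f(0)=g(0)=0$. Both domains then lie in $Z$, and we put

$$R(S)=[g\le1]-\big([f\le1]\cap S\big),\qquad S\subset X.$$

Dividing by $\lambda\ge1$ and using convexity, we see that a normalized pair satisfies $(C.Q_1)$ if and only if $R(V)$ is a neighbourhood of zero in $Z$ for every neighbourhood $V$ of zero in $X$.

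The next lemma is essentially known (compare [21]).

**Lemma 1.** *Let $f,g\in\Gamma(X)$ be normalized and satisfy $(C.Q_1)$. Then $(C.Q_2)$ holds. Moreover, for every compact set $D\subset Z$ there are a compact set $K\subset X$ and $t>0$ with $tD\subset R(K)$.*

*Proof.* Let $(y_j)$ be a null sequence in $Z$. By metrizability, there is a null sequence $(x_j)$ with $y_j\in R(\{x_j\})$ for all large $j$. Since $R(X)$ absorbs $Z$, convexity gives $t\in(0,1]$ and a null sequence $(x_j')$ with $ty_j\in R(\{x'_j\})$ for all $j$. The closed convex hull $K$ of $(x_j')$ is compact, so $R(K)$ is a convex subset of $Z$ which is closed in $X$. Hence $R(K)$ contains $t$ times the closed convex hull of $(y_j)$.

Every point of the closure of $Z$ in $X$ can be written $\sum_{j\ge1}2^{-j}y_j$ with $(y_j)$ null in $Z$. So $Z$ is closed, and $(C.Q_2)$ follows. Finally, every compact subset of the Fréchet space $Z$ lies in the closed convex hull of a null sequence. ∎

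## 3. Convex sets in nonnormable spaces.

Suppose that $X$ is not normable. Let $(q_k)_{k\ge1}$ be a sequence of seminorms which tends to zero pointwise on $X$ and is dominated by a continuous seminorm $p_0$. For $n\ge1$ the function

$$\varphi_n(x)=\sup_{k\ge1}\,k\big(q_k(x)-1/n\big)^+$$

is finite everywhere, and

$$q_k(x)\le \frac1n+\frac{\varphi_n(x)}k\qquad(n,k\ge1).\tag{4}$$

Functions of this type are used in Banach spaces in [8, 9].

No neighbourhood of zero in $X$ is bounded, so none is weakly bounded. We can therefore choose inductively seminorms $p_0\le p_1\le\cdots$ defining the topology, and functionals $e_n\in X^*$ for $n\ge0$, such that

$$e_n\text{ is unbounded on }[p_n\le1],\qquad |e_n|\le p_{n+1}.\tag{5}$$

The following lemma is a variation on an argument of Eidelheit [11].

**Lemma 2.** *With these data, for every real sequence $(c_n)_{n\ge1}$ there is $z\in X$ such that $p_1(z)\le1/2$ and*

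$$e_n(z)\ge c_n+p_n(z)+\varphi_n(z)\qquad(n\ge1).$$

*Proof.* Suppose that $z_1,\dots,z_{n-1}$ have been chosen, and let $s_n$ be their sum, with $s_1=0$. The number $M_n=\sup_k k\big(q_k(s_n)-\frac1{2n}\big)^+$ is finite. By (5) there is $z_n$ with $p_n(z_n)\le2^{-n-1}$ and

$$e_n(s_n+z_n)\ge c_n+p_n(s_n)+M_n+2 .$$

The series $z=\sum z_n$ converges, and $p_n(z-s_n)\le2^{-n}\le\frac1{2n}$. Hence $p_1(z)\le1/2$, $p_n(z)\le p_n(s_n)+1$ and $\varphi_n(z)\le M_n$. Since $|e_n(z_j)|\le p_j(z_j)$ for $j>n$, we also have $e_n(z)\ge e_n(s_n+z_n)-1$. The result follows. ∎

We next need a $d$-dimensional form of the sequences by which James [13] detects nonreflexivity. We give $\mathbb R^d$ its Euclidean norm $|\cdot|$ and unit ball $\mathbb B_d$. A continuous linear map $X\to\mathbb R^d$ is identified with its $w^*$-continuous extension to $X^{**}$.

**Lemma 3.** *Let $d\ge1$ be an integer with $d\le\dim X^{**}/X$, and let $(a_i)$ be a sequence in $X$. There are an equicontinuous sequence of linear maps $T_k:X\to\mathbb R^d$ and linear maps $S_j:\mathbb R^d\to X$, with $\bigcup_jS_j(\mathbb B_d)$ bounded, such that*

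$$\|T_kS_j\|\le1/k\quad(j<k),\qquad \|T_kS_j-I\|\le1/k\quad(j\ge k),\tag{6}$$

*and $T_k\to0$ pointwise on the closed subspace $X_0$ spanned by the $a_i$ and the ranges of the $S_j$.*

*Proof.* Since $X$ is closed in $X^{**}$, the Hahn–Banach theorem gives continuous linear maps $W:\mathbb R^d\to X^{**}$ and $\Theta_0:X^{**}\to\mathbb R^d$ with $\Theta_0W=I$ and $\Theta_0=0$ on $X$. By the bipolar theorem, the coordinates of $\Theta_0$ lie in the $\sigma(X^{***},X^{**})$-closure of an equicontinuous set $H\subset X^*$. The images under $W$ of the basis vectors lie in $\overline B$ for some bounded $B\subset X$.

We choose $T_1,S_1,T_2,S_2,\dots$ in this order. Approximating $\Theta_0$ on a finite set, take $T_k$ with coordinates in $H$ such that

$$\|T_kW-I\|<1/k,\qquad\|T_kS_j\|\le1/k\ \ (j<k),\qquad|T_ka_i|\le1/k\ \ (i\le k).$$

Then, approximating $W$, take $S_k$ sending the basis vectors into $B$ and satisfying $\|T_lS_k-I\|<1/l$ for all $l\le k$. This gives (6). The convergence on $X_0$ follows from equicontinuity. ∎

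The two lemmas allow us to reproduce finite-dimensional convex sets in the bidual while keeping the qualification condition in $X$.

**Proposition 1.** *Let $X$ be nonnormable, and let $d\ge1$ be an integer with $d\le\dim X^{**}/X$. There are a closed subspace $X_0\subset X$, a point $z\in X_0$, and continuous linear maps $S:\mathbb R^d\to X^{**}$ and $\Theta:X^{**}\to\mathbb R^d$ with $\Theta S=I$, for which the following holds. To each closed convex set $P$ with $0\in P\subset\mathbb B_d$ there corresponds a closed convex set $A_P$ with $z\in A_P\subset X_0$, in such a way that*

*(a) $A_P-A_Q=X_0$ for any two such sets $P$ and $Q$;*

*(b) $z+S(P)\subset\overline{A_P}\subset\Theta^{-1}(P)$.*

*If $X$ is separable, one can take $X_0=X$.*

*Proof.* In each member of a countable base of neighbourhoods of zero, choose an unbounded sequence. Let $(a_i)$ list all these vectors, together with a dense sequence if $X$ is separable. The subspace $X_0$ given by Lemma 3 is then nonnormable. In $X_0$, take $q_k(x)=|T_kx|$ and $p_0=\sup_kq_k$, and choose $p_n$ and $e_n$ as in (5). The set

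$$A_P=\Big\{x\in X_0:\ \operatorname{dist}(T_kx,P)\le\frac2n+\frac{e_n(x)}k\ \text{ for all }n,k\ge1\Big\}\tag{7}$$

is closed and convex, and it contains $A_{\{0\}}$.

(a) Given $x\in X_0$, apply Lemma 2 in $X_0$ with $c_n=|e_n(x)|+\varphi_n(x)$. We obtain $z'$ with

$$e_n(z')\ge\varphi_n(z'),\qquad e_n(x+z')\ge\varphi_n(x)+\varphi_n(z').$$

By (4), both $z'$ and $x+z'$ belong to $A_{\{0\}}$. Hence $x\in A_P-A_Q$.

(b) Let $z$ be given by Lemma 2 with

$$c_n=1+\sup\{|e_n(S_jt)|:j\ge1,\ t\in\mathbb B_d\}.$$

Let $t\in P$. By (6), $T_kS_jt$ is within $1/k$ of $0$ or of $t$, and both points lie in $P$. Therefore

$$\operatorname{dist}\big(T_k(z+S_jt),P\big)\le\frac1n+\frac{\varphi_n(z)+1}k\le\frac1n+\frac{e_n(z+S_jt)}k .$$

Thus $z+S_j(P)\subset A_P$ for all $j$, and in particular $z\in A_P$.

Fix a free ultrafilter $\mathcal U$ on $\mathbb N$ and put

$$St=w^*\text{-}\lim_{\mathcal U}S_jt,\qquad\Theta w=\lim_{\mathcal U}T_kw .$$

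By boundedness and equicontinuity, these limits exist and define continuous linear maps. Clearly $z+S(P)\subset\overline{A_P}$. From (6) we get $\|T_kS-I\|\le1/k$, so $\Theta S=I$.

Finally, extend each $e_n$ to an element of $X^*$. The inequalities in (7) involve $w^*$-continuous functions, so they hold at every $w\in\overline{A_P}$. Letting $k\to\infty$ along $\mathcal U$ gives $\operatorname{dist}(\Theta w,P)\le2/n$ for all $n$. Hence $\Theta w\in P$. ∎

## 4. The main result.

Call $(f,g)$ a *qualified pair* if $f,g\in\Gamma(X)$ satisfy $(C.Q_1)$.

**Theorem 1.** *Let $X$ be a Fréchet space.*

*(a) The biconjugates of every qualified pair satisfy $(C.Q_1)$ on $X^{**}$ if and only if $X$ is normable or reflexive.*

*(b) The following assertions are equivalent:*

*(i) $X$ is normable or $\dim X^{**}/X\le1$;*

*(ii) for every qualified pair and every $\xi\in X^{***}$,*
$$(f^{**}+g^{**})^*(\xi)=\min\{(f^{**})^*(\xi_1)+(g^{**})^*(\xi_2):\xi_1+\xi_2=\xi\};$$

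*(iii) for every qualified pair and every $w\in X^{**}$,*
$$\partial(f^{**}+g^{**})(w)=\partial f^{**}(w)+\partial g^{**}(w).$$

*Proof.* Put $\Delta=\operatorname{dom}g^{**}-\operatorname{dom}f^{**}$. For a normalized qualified pair, $Z$ is closed by Lemma 1, and

$$Z\subset\mathbb R_+\Delta\subset\overline Z,\qquad\overline Z\cap X=Z.\tag{8}$$

(a) The reflexive case is trivial. Let $X$ be a Banach space and $(f,g)$ a normalized qualified pair. Then $s\mathbb B_Z\subset R(\mathbb B_X)$ for some $s>0$, which gives (1) with $\lambda=1$ and $r=1+s$. The $w^*$-closures of the two sets on the right of (1) are compact, and they lie in $[g^{**}\le1]$ and $[f^{**}\le1]$ respectively. Hence $s\overline{\mathbb B_Z}\subset\Delta$. By Goldstine's theorem, $\overline{\mathbb B_Z}$ is the unit ball of $\overline Z=Z^{\perp\perp}$. So $\mathbb R_+\Delta=\overline Z$, and the biconjugates satisfy $(C.Q_2)$ and hence $(C.Q_1)$.

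Conversely, let $X$ be neither normable nor reflexive. Apply Proposition 1 with $d=1$, and take $f=\delta_{A_{\{0\}}}$ and $g=\delta_{A_{[0,1]}}$. This pair is qualified, because $\operatorname{dom}g-\operatorname{dom}f=X_0$. However, $\Theta(\Delta)=[0,1]$, so $\mathbb R_+\Delta$ is not a vector subspace. By Lemma 1, the biconjugates do not satisfy $(C.Q_1)$.

(b) *(i) ⇒ (ii).* By (a), we may assume that $\dim X^{**}/X=1$. Then $X$ is the kernel of some $\theta\in X^{***}$. Let $(f,g)$ be a normalized qualified pair.

Suppose first that $\theta$ takes both signs on $\Delta$. By (8), $Z$ is a hyperplane of $\overline Z$, and the convex cone $\mathbb R_+\Delta$ contains this hyperplane and a point on each side of it. Hence $\mathbb R_+\Delta=\overline Z$. The biconjugates then satisfy $(C.Q_2)$ in the Fréchet space $X^{**}$, and (2) applies to them.

Otherwise we may assume that $\theta\ge0$ on $\Delta$. Since both domains contain $0$,

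$$\theta\le0\ \text{ on }\operatorname{dom}f^{**},\qquad\theta\ge0\ \text{ on }\operatorname{dom}g^{**}.\tag{9}$$

So $f^{**}+g^{**}$ equals $f+g$ on $X$ and $+\infty$ elsewhere. Any $\xi\in X^{***}$ can be written $\xi=u+c\theta$, with $u=\xi|_X\in X^*$ and $c\in\mathbb R$. By (2), there are $u_1,u_2\in X^*$ with $u_1+u_2=u$ and

$$(f^{**}+g^{**})^*(\xi)=(f+g)^*(u)=f^*(u_1)+g^*(u_2).$$

Put $\xi_1=u_1+c^+\theta$ and $\xi_2=u_2-(-c)^+\theta$. Then $\xi_1+\xi_2=\xi$, and (9) gives

$$(f^{**})^*(\xi_1)+(g^{**})^*(\xi_2)\le f^*(u_1)+g^*(u_2)=(f^{**}+g^{**})^*(\xi).$$

The opposite inequality holds for every decomposition of $\xi$, so (ii) follows.

*(ii) ⇒ (iii).* This is the passage from (2) to (3).

*(iii) ⇒ (i).* Suppose that (i) fails, and apply Proposition 1 with $d=2$. Let $P$ be the closed disc with centre $(0,\frac12)$ and radius $\frac12$. The functions $f=\delta_{A_P}$ and $g=\delta_{A_{-P}}$ form a qualified pair. Since $P\cap(-P)=\{0\}$, the map $\Theta$ vanishes on $\overline{A_P}\cap\overline{A_{-P}}$, and this set contains $z$. The first coordinate $\theta_1$ of $\Theta$ therefore belongs to $\partial(f^{**}+g^{**})(z)$.

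Let $\xi\in\partial f^{**}(z)$. As $z+S(P)\subset\overline{A_P}$, the linear form $\xi\circ S$ is nonpositive on $P$. It thus vanishes at the vector $(1,0)$, which is tangent to $P$ at the origin. The same is true for $\xi\in\partial g^{**}(z)$. Since $\theta_1(S(1,0))=1$, we conclude that $\theta_1\notin\partial f^{**}(z)+\partial g^{**}(z)$. ∎

The last sentence of Proposition 1 gives a sharper counterexample in separable spaces.

**Corollary 1.** *Let $X$ be a separable nonnormable Fréchet space with $\dim X^{**}/X\ge2$. There are closed convex sets $A,C\subset X$ with $A-C=X$ such that the subdifferential sum formula for $\delta_A^{**}$ and $\delta_C^{**}$ fails at a point of $A\cap C$.*

This applies to $C(\mathbb R)$, $L^1_{\rm loc}(\mathbb R)$, $c_0\times\mathbb R^{\mathbb N}$ and $J\times J\times\mathbb R^{\mathbb N}$. On $J\times\mathbb R^{\mathbb N}$, which has codimension one in its bidual, the biconjugates of a qualified pair always obey the sum formula, although they need not be qualified.

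## 5. Comparison with other qualification conditions.

The balls in (1) can also be read as bounded sets. This leads to a second extension of Azé's condition:

$(C.Q_3)$ for every bounded $D\subset Z$, there are a bounded $B\subset X$, $s>0$ and $\lambda\in\mathbb R$ with $sD\subset[g\le\lambda]\cap B-[f\le\lambda]\cap B$.

Recall that $X$ is Montel if its bounded sets are relatively compact. A convex cone $K$ is generating if $K-K=X$. It is normal if, for the order it defines, $0\le x_j\le y_j$ and $y_j\to0$ imply $x_j\to0$. For Banach spaces, assertion (iii) below is the Klee–Andô theorem [2].

**Theorem 2.** *For a Fréchet space $X$, the following assertions are equivalent:*

*(i) $X$ is normable or Montel;*

*(ii) every qualified pair satisfies $(C.Q_3)$;*

*(iii) for every closed normal generating convex cone $K$ and every bounded $D\subset X$, there is a bounded $B\subset K$ with $D\subset B-B$.*

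*Proof.* *(i) ⇒ (ii).* Normalize the pair, and let $D\subset Z$ be bounded. There are $s>0$ and a bounded set $B_0$ with $sD\subset R(B_0)$. Indeed, one takes the unit ball if $X$ is normed, and applies Lemma 1 to the closure of $D$ if $X$ is Montel. Now put $B=B_0\cup(B_0+sD)$.

*(ii) ⇒ (iii).* Take $f=g=\delta_K$.

*(iii) ⇒ (i).* Let $X$ be neither normable nor Montel. Bonet, Lindström and Valdivia [7] proved that a Fréchet space is Montel if every weak-star null sequence in its dual is strongly null. So there are a weak-star null sequence $(u_k)$ in $X^*$ and a bounded set $D$ on which $(u_k)$ does not tend to zero uniformly. The sequence is equicontinuous, so Section 3 applies with $q_k=|u_k|$. Let $K$ be the closed convex cone defined by

$$p_n(x)\le e_n(x)\quad(n\ge0),\qquad q_k(x)\le\frac{e_0(x)}n+\frac{e_n(x)}k\quad(n,k\ge1).$$

It is normal, since $0\le x\le y$ gives $p_n(x)\le e_n(x)\le e_n(y)\le p_{n+1}(y)$.

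To see that $K$ is generating, let $x\in X$. By (5) there is $a\in X$ such that both vectors $b\in\{a,a+x\}$ satisfy $e_0(b)\ge p_0(b)+3$. Apply Lemma 2 with

$$c_n=\max_{b\in\{a,a+x\}}\big(p_n(b)+\varphi_n(b)-e_n(b)\big).$$

As $p_0(z)\le1/2$ and $|e_0(z)|\le1/2$, we obtain

$$e_0(b+z)\ge p_0(b+z)+2,\qquad e_n(b+z)\ge p_n(b+z)+\varphi_n(b)+\varphi_n(z)\quad(n\ge1).$$

Together with (4), this shows that $a+z$ and $a+x+z$ belong to $K$. Hence $x\in K-K$.

If $B\subset K$ is bounded, then $\limsup_k\sup_Bq_k\le\frac1n\sup_Be_0$ for every $n$. So $u_k\to0$ uniformly on $B-B$, and $D\not\subset B-B$. ∎

We turn to the Rockafellar–Robinson condition

$(C.Q_4)$ $0\in\operatorname{Core}(\operatorname{dom}g-\operatorname{dom}f)$, that is, $\mathbb R_+(\operatorname{dom}g-\operatorname{dom}f)=X$.

For separable $X$, Theorem 1 remains true with $(C.Q_4)$ in place of $(C.Q_1)$ throughout. The proof is the same, with $Z=X_0=X$. We shall show that separability cannot be dropped here.

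Let $E=\ell^\infty=C(\beta\mathbb N)$ and fix $w\in E^{**}$. For a positive Radon measure $\rho$ on $\beta\mathbb N$, the restriction of $w$ to $L^1(\rho)\subset E^*$ is represented by a function $w_\rho\in L^\infty(\rho)$ bounded by $\|w\|$. If $\rho\ll\nu$, then $w_\rho=w_\nu$ $\rho$-almost everywhere. For $r>\|w\|$ put

$$N(r,\rho)=\Big\{y\in E:\ \|y\|\le r,\ \int|y-w_\rho|\,d\rho\le1\Big\}.$$

Then $w\in\overline{N(r,\rho)}$. Indeed, given $\mu_1,\dots,\mu_m\in E^*$, put $\nu=\rho+\sum|\mu_i|$ and approximate $w_\nu$ in $L^1(\nu)$ by continuous functions bounded by $r$.

The next lemma is a localized form of the quantitative Grothendieck property of $\ell^\infty$, a property due to Kalenda [14] and Bendová [5].

**Lemma 4.** *Let $G_1\subset G_2\subset\cdots$ be convex neighbourhoods of zero in $E$ which cover $N(r,\rho)$, and let $\|w\|<r'<r$. Then $N(r',\rho')\subset G_m$ for some $m$ and some $\rho'$.*

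*Proof.* Suppose not. By the Hahn–Banach theorem, we can choose inductively $y_m\in E$ and $\mu_m\in E^*$ with

$$y_m\in N\Big(r',\,m\big(\rho+\textstyle\sum_{i<m}|\mu_i|\big)\Big)\setminus G_m,\qquad\sup_{G_m}\mu_m\le1\le\mu_m(y_m).$$

Since $\mu_m\le1$ on $G_1$, the number $M=\sup\|\mu_m\|$ is finite. Put $\nu=\rho+\sum2^{-m}|\mu_m|$. Then $y_m\to w_\nu$ in $L^1(\nu)$.

Apply the subsequence splitting lemma [1, Section 5.2] to the bounded sequence $(d\mu_m/d\nu)$ in $L^1(\nu)$. After passing to a subsequence, there are pairwise disjoint Borel sets $B_m$ such that the functions $(1-1_{B_m})\,d\mu_m/d\nu$ are uniformly integrable.

Fix $t>1$ with $tr'\le r$ and $(t-1)r'\|\rho\|\le\frac12$. Then fix $\delta\in(0,1)$ with $(M+6r')\delta<1-1/t$. Finally, fix $\varepsilon>0$ such that $(1+2r')\varepsilon\le\frac12$ and

$$\nu(L)\le2\varepsilon\ \Longrightarrow\ |\mu_m|(L\setminus B_m)\le\delta\ \text{ for all }m.\tag{10}$$

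We first replace some of the $B_m$ by disjoint clopen sets. Let $\tau$ be a weak-star cluster point of $(|\mu_m|)$. By regularity, there are clopen sets $C_m$ with $(\tau+|\mu_m|)(C_m\triangle B_m)\le2^{-m}$. Then $\sum\tau(C_m)<\infty$. Take $m_1$ with $2^{-m_1}\le\delta$ and $\sum_{m\ge m_1}\tau(C_m)<\delta$. Since $\tau$ is a cluster point, we can choose $m_1<m_2<\cdots$ such that

$$|\mu_{m_j}|(C_{m_1}\cup\dots\cup C_{m_{j-1}})<\delta .$$

The sets $F_j=C_{m_j}\setminus\bigcup_{i<j}C_{m_i}$ are clopen and pairwise disjoint, and

$$|\mu_{m_j}|(B_{m_j}\setminus F_j)\le2\delta.\tag{11}$$

Split $\mathbb N$ into infinitely many infinite sets $\Lambda$. The closures $F_\Lambda$ of the sets $\bigcup_{j\in\Lambda}F_j$ are clopen and pairwise disjoint, being the closures of disjoint subsets of $\mathbb N$. So we can fix $\Lambda$ with $\nu(F_\Lambda)\le\varepsilon$. Take $y^0\in E$ with $\|y^0\|\le r'$ and $\int|y^0-w_\nu|\,d\nu<\varepsilon\delta$. Prescribing values on $\mathbb N$, we obtain $y\in E$ with $\|y\|\le r'$ which equals $y_{m_j}$ on $F_j$ for each $j\in\Lambda$, and equals $y^0$ outside $F_\Lambda$. We have

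$$\int|ty-w_\rho|\,d\rho\le(t-1)r'\|\rho\|+2r'\varepsilon+\varepsilon\delta\le1 .$$

Thus $ty\in N(r,\rho)$. It follows that $ty\in G_m$, and hence $\mu_m(y)\le1/t$, for all large $m$.

Now let $m=m_j$ with $j\in\Lambda$ large. Then $\int|y^0-y_m|\,d\nu\le\varepsilon\delta$, so the set $L=F_\Lambda\cup\{|y^0-y_m|>\delta\}$ satisfies $\nu(L)\le2\varepsilon$. By (10) and (11), $|\mu_m|(L\setminus F_j)\le3\delta$. The function $|y-y_m|$ vanishes on $F_j$, is at most $\delta$ outside $L$, and is at most $2r'$ everywhere. Therefore

$$\mu_m(y)\ge1-(M+6r')\delta>1/t,$$

a contradiction. ∎

**Theorem 3.** *Let $X=(\ell^\infty)^{\mathbb N}$. If $f,g\in\Gamma(X)$ satisfy $(C.Q_4)$, then $f^{**}$ and $g^{**}$ satisfy $(C.Q_4)$ on $X^{**}$. In particular, they obey formulas (2) and (3) there.*

*Proof.* Normalize the pair. Here $X^{**}=((\ell^\infty)^{**})^{\mathbb N}$, and $w^*$ is the product of the weak-star topologies. Given $v=(v_n)\in X^{**}$, we must find a positive multiple of $v$ in $\operatorname{dom}g^{**}-\operatorname{dom}f^{**}$.

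Identify $E$ with $\ell^\infty(\mathbb N\times\mathbb N)$, and define $T:E\to X$ by $Ty=(\|v_n\|\,y(n,\cdot))_n$. By Goldstine's theorem and compactness, $v\in\overline{T(\mathbb B_E)}=T^{**}(\mathbb B_{E^{**}})$. Write $v=T^{**}w$ with $\|w\|\le1$. Since $R(X)$ is a neighbourhood of zero, after multiplying $T$ and $v$ by a small positive number we have

$$N(3,0)=3\mathbb B_E\subset T^{-1}(R(X)).$$

Put $r_n=2+2^{-n}$, $V_0=X$ and $\rho_0=0$. Suppose that $V_{n-1}$ is a convex neighbourhood of zero with $N(r_{n-1},\rho_{n-1})\subset T^{-1}(R(V_{n-1}))$. By $(C.Q_1)$, the sets

$$G_m=T^{-1}\big(R(\{x\in V_{n-1}:\|x_n\|\le m\})\big),\qquad m\ge1,$$

are convex neighbourhoods of zero. They increase to $T^{-1}(R(V_{n-1}))$. Lemma 4 gives $m_n$ and $\rho_n$ such that

$$N(r_n,\rho_n)\subset T^{-1}(R(V_n)),\quad\text{where }V_n=\{x\in V_{n-1}:\|x_n\|\le m_n\}.$$

Since $w\in\overline{N(r_n,\rho_n)}$, it follows that $v\in\overline{R(V_n)}$ for every $n$.

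Consequently there is a net $(x^\alpha,y^\alpha)$ in $X\times X$ such that $f(x^\alpha)\le1$, $g(x^\alpha+y^\alpha)\le1$, $y^\alpha\to v$ for $w^*$, and $x^\alpha$ is eventually in each $V_n$. Each coordinate of $x^\alpha$ is eventually bounded, so a universal subnet of $(x^\alpha)$ converges for $w^*$ to some $\bar x\in X^{**}$. By lower semicontinuity, $f^{**}(\bar x)\le1$ and $g^{**}(\bar x+v)\le1$. Hence $v\in\operatorname{dom}g^{**}-\operatorname{dom}f^{**}$. ∎

Thus on $(\ell^\infty)^{\mathbb N}$, which is isomorphic to $L^\infty_{\rm loc}(\mathbb R)$, the Rockafellar–Robinson condition guarantees the sum formula for the biconjugates. By Theorem 1, the Attouch–Brézis condition does not.

**Résumé substantiel en français.** Soit $X$ un espace de Fréchet. Disons qu'un couple $(f,g)$ de fonctions convexes propres semi-continues inférieurement sur $X$ est qualifié s'il vérifie la condition $(C.Q_1)$ de Combari, Laghdir et Thibault. Nous obtenons les caractérisations suivantes.

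(a) Le couple $(f^{**},g^{**})$ est qualifié pour tout couple qualifié $(f,g)$ si et seulement si $X$ est normable ou réflexif.

(b) L'égalité $\partial(f^{**}+g^{**})=\partial f^{**}+\partial g^{**}$ a lieu pour tout couple qualifié si et seulement si $X$ est normable ou $\dim X^{**}/X\le1$.

(c) Tout couple qualifié vérifie la version bornée $(C.Q_3)$ de la condition d'Azé si et seulement si $X$ est normable ou de Montel.

Lorsque $X$ est séparable, (a) et (b) valent aussi pour la condition de Rockafellar et Robinson. Celle-ci passe en revanche toujours aux biconjuguées sur l'espace non séparable $(\ell^\infty)^{\mathbb N}$.
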